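# A SHORT PROOF OF ASYMPTOTIC NORMALITY FOR PRIVACY-AWARE QUANTILE INTEGRATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The paper *Privacy-Aware Data Integration for Enhanced Quantile Inference under Heterogeneity* estimates a quantile from parallel, locally private stochastic gradient chains, and then pools several sites with data-driven weights. We give a short, self-contained proof of its three theorems. The Lyapunov function $\cosh x-1$ bounds the mean squared error of an iterate. A telescoping identity splits each chain average into a martingale and one remainder. A single first-moment bound on that remainder yields both asymptotic normality and consistency of the variance estimator, so neither strong approximation nor fourth moments of the iterates are needed. The only outside results used are the martingale central limit theorem and Azuma's inequality. We also identify three places where the printed statements cannot be taken literally, and show by example why.

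## 1 INTRODUCTION

**Motivation.** A quantile can be estimated under local differential privacy (LDP) from one randomized bit per record (Liu et al., 2023). The paper named above, cited here as [PDI], runs this procedure in independent chains at each of several sites. The spread of the chains estimates the variance, and the sites are weighted by estimated variance and estimated shift.

The central result of [PDI], Theorem 4.2, says that the pooled estimator is asymptotically normal with the oracle variance. Its hypothesis on the individual sites is verified by Theorem 4.1, where most of the work lies. Theorem 4.3 treats a conservative variant. We prove all three, in order to answer the following question:

> How much stochastic approximation theory do these confidence intervals require?

**Challenges.** The quantile gradient is bounded, so the squared error does not contract uniformly far from the target. Also, the number of chains diverges, so a central limit theorem for one chain is not enough. Small biases accumulate across chains, and the variance estimator involves their squared errors.

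The proof in [PDI] imports second- and fourth-moment bounds from Gadat & Panloup (2023), and bounds on the averaging weights from Xie et al. (2024). It splits the error into five terms and estimates them twice, once for normality and once for the variance. It then applies a strong approximation theorem (Csörgő & Révész, 1981). The pooling weights require a further expansion of products and a case analysis.

**Contributions.** We replace these steps by three observations.

- The function $V=\cosh-1$ satisfies $V(x)=V'(x)\tanh(x/2)$ and $V''=1+V$. These identities give the one moment bound that we need (Lemma B.1).

- If $R_1,\dots,R_M$ are the remainders of the chains, then both $|\sum_mR_m|$ and $(\sum_mR_m^2)^{1/2}$ are at most $\sum_m|R_m|$. The estimate that removes the bias therefore also removes the remainder from the variance estimator.

- The estimated weights are consistent in ratio. This handles any fixed number of sites at once, including sites with large shifts. The conservative estimator is handled by one inequality.

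Section 2 discusses earlier work, Section 3 defines the estimators, and Section 4 states the theorems. Section 5 gives the examples that fix how the statements must be read. Assumptions are collected in Appendix A, and the whole proof is in Appendices B and C.

## 2 RELATED WORK

**Averaged quantile recursions.** The recursion is that of Robbins & Monro (1951) for binary responses. Averaging is due to Ruppert (1988) and Polyak & Juditsky (1992). Our identity (C.1) and Lemma B.2 are scalar forms of the Polyak–Juditsky expansion and weight lemma, proved here from a backward recursion.

The idea of a Lyapunov function that is quadratic near the target and exponential far from it is also known. Gadat & Panloup (2023) and Costa & Gadat (2021) build one from the loss. Zhang et al. (2025) set out the required drift conditions and meet them with a piecewise function. Chen et al. (2023) bound the moment generating function of the iterate. Lemma B.1 uses the same idea, with a function for which the verification is immediate. Li et al. (2026) study a projected recursion with dependent data, and note that its bias persists when independent streams are averaged.

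**Parallel chains and data integration.** Zhu et al. (2024) base inference on parallel runs for strongly convex objectives. Like them, we keep the exact averaging weights in the leading term. The closest results to Theorem 4.1 are those of Cai et al. (2025; 2026), on private quantile chains whose number grows over time. They prove stronger, almost-sure conclusions through Gaussian coupling. The 2026 paper already reaches the range of chain counts in our Assumption A.3, up to an arbitrarily small power of $N$.

Comparing estimated weights with oracle weights is standard in estimator averaging (Lavancier & Rochet, 2016). The non-normal limit in Example 2 is an instance of a known effect of random weights (Hjort & Claeskens, 2003; de Chaisemartin & D'Haultfœuille, 2020).

## 3 METHODOLOGY

The procedures in this section are those of [PDI].

### 3.1 PROBLEM DESCRIPTION

There is a target site $0$ and a fixed number $K$ of source sites. Site $k$ holds $n_k\asymp N$ observations, where $N=\sum_kn_k$. They have distribution function $F_k$, density $f_k$ and $\tau$-quantile $\theta_k$, with $\tau\in(0,1)$. All observations and randomizations are independent. Fix response rates $r_k\in(0,1]$ and put

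$$
q_k=\frac{1-r_k}{2}+r_k\tau,\qquad h_k=r_kf_k(\theta_k),\qquad
\sigma_k^2=\frac{q_k(1-q_k)}{h_k^2}=\frac{1-r_k^2(2\tau-1)^2}{4r_k^2f_k^2(\theta_k)}.
$$

Site $k$ runs $M_k$ chains of length $T_k=\lfloor n_k/M_k\rfloor$ on disjoint data, from a common deterministic point $\widehat\theta_{k,0}$. Chain $m$ evolves by

$$
\widehat\theta^{(m)}_{k,t+1}=\widehat\theta^{(m)}_{k,t}-\eta_{k,t}\big(\zeta^{(m)}_{k,t}-q_k\big),\qquad t\ge0. \tag{3.1}
$$

With probability $r_k$, the bit $\zeta^{(m)}_{k,t}$ indicates whether a fresh observation is at most $\widehat\theta^{(m)}_{k,t}$. Otherwise it is a fair coin. Equation (3.1) is update (3.6) of [PDI] with its terms collected. Given the record, each value of the bit has probability between $(1-r_k)/2$ and $(1+r_k)/2$, so the report is $\log\{(1+r_k)/(1-r_k)\}$-LDP.

The site computes

$$
\widehat\theta_k^{(m)}=\frac1{T_k}\sum_{t=1}^{T_k}\widehat\theta^{(m)}_{k,t},\qquad
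\widehat\theta_k=\frac1{M_k}\sum_{m=1}^{M_k}\widehat\theta_k^{(m)},\qquad
\widehat\sigma_k^2=\frac{T_k}{M_k-1}\sum_{m=1}^{M_k}\big(\widehat\theta_k^{(m)}-\widehat\theta_k\big)^2 .
$$

### 3.2 ADAPTIVE WEIGHTED ESTIMATOR

Let $b_k=\theta_k-\theta_0$ and $\widehat b_k=\widehat\theta_k-\widehat\theta_0$. For a deterministic $\lambda=\lambda_N\ge0$, define

$$
\widehat w_k\propto\big(\widehat\sigma_k^2/n_k+\lambda\widehat b_k^2\big)^{-1},\qquad
\widehat\theta_{\rm est}=\sum_{k=0}^K\widehat w_k\widehat\theta_k,\qquad
\widehat\sigma^2_{\rm est}=\sum_{k=0}^K\frac N{n_k}\widehat w_k^2\widehat\sigma_k^2. \tag{3.2}
$$

Weights are always normalized to sum to one. They may be chosen arbitrarily if some $\widehat\sigma_k$ vanishes, an event whose probability will tend to zero.

### 3.3 CONSERVATIVE WEIGHTED ESTIMATOR

Let $\widetilde b_0=0$ and, for $k\ge1$ and a tuning parameter $\mathcal C>0$,

$$
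\widetilde b_k=|\widehat b_k|+\mathcal C\sqrt{\widehat\sigma_k^2/n_k+\widehat\sigma_0^2/n_0}.
$$

Replacing $\widehat b_k$ by $\widetilde b_k$ in (3.2) defines $\widetilde w_k$, $\widehat\theta_{\rm cons}$ and $\widehat\sigma^2_{\rm cons}$.

## 4 THEORETICAL PROPERTIES

All limits are as $N\to\infty$. In [PDI] the learning rate is specified only up to constant factors, $\eta_{k,t}\asymp t^{-\beta}$. To cover every such rate, we introduce a deterministic factor $\kappa_k$. Omitting the site index, set

$$
u_T=0,\qquad u_{t-1}=1+(1-h\eta_t)u_t,\qquad a_t=\eta_tu_t\quad(1\le t\le T),\qquad
\kappa=\frac1T\sum_{t=1}^T(ha_t)^2. \tag{4.1}
$$

**Definition 1.** *A learning rate is* regular *if there are numbers $\ell_t$ with $\eta_t\ell_t\to1$ and $\sum_{t\le T}|\ell_t-\ell_{t-1}|=o(T)$.*

Every rate $\eta_t\sim ct^{-\beta}$ with $0<\beta<1$ is regular: take $\ell_t=t^\beta/c$. So is every rate $\eta_t\asymp t^{-\beta}$ that is nonincreasing, or that satisfies the Polyak–Juditsky condition $\eta_t^{-1}-\eta_{t-1}^{-1}\to0$: take $\ell_t=1/\eta_t$ for large $t$.

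**Theorem 4.1** (Parallel chains). *Let Assumptions A.1–A.3 hold, and put $s_k^2=\kappa_k\sigma_k^2$. Then $s_k\asymp1$ and*

$$
\sqrt{n_k}\,(\widehat\theta_k-\theta_k)/s_k\xrightarrow{d}\mathcal N(0,1).
$$

*If $M_k\to\infty$, then also $\widehat\sigma_k^2-s_k^2=o_p(1)$. If the learning rate is regular, then $\kappa_k\to1$, so both statements hold with $s_k=\sigma_k$.*

Thus the variance $\sigma_k^2$ stated in [PDI] is correct exactly when $\kappa_k\to1$, which can fail for oscillating rates (Example 1). The confidence intervals remain valid in that case, because $\widehat\sigma_k^2$ tracks $s_k^2$. The requirement $M_k\to\infty$ is stated in the concluding section of [PDI].

The next two theorems apply to any site estimators that satisfy the conclusions of Theorem 4.1, recorded as Assumption A.4. Define

$$
w_k^*\propto\big(s_k^2/n_k+\lambda b_k^2\big)^{-1},\qquad
\operatorname{Avar}(\widehat\theta_{\rm est})=\sum_{k=0}^Kw_k^{*2}\frac{s_k^2}{n_k},\qquad
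\operatorname{Avar}(\widehat\theta_0)=\frac{s_0^2}{n_0}.
$$

**Assumption 1** (Shifts and penalty). *Each source $k\ge1$ is of one of two kinds:*

- near: *$\sqrt N\,b_k\to0$ and $\lambda\to0$;*
- far: *$\sqrt N\,|b_k|\to\infty$ and $\lambda\sqrt N\,|b_k|\to\infty$.*

This covers the three scenarios of [PDI]:

- (a) $\lambda=0$, and every $\sqrt N\,b_k$ tends to zero.
- (b) $\lambda$ is bounded away from zero, and every $\sqrt N\,|b_k|$ diverges.
- (c) $\lambda\to0$, each $\sqrt N\,|b_k|$ tends to zero or to infinity, and $\lambda\sqrt N\,|b_k|\to\infty$ in the second case.

**Theorem 4.2** (Adaptive estimator). *Under Assumptions 1 and A.4:*

*(i) $\widehat w_k/w_k^*\to1$ in probability, and hence $\widehat w_k-w_k^*=o_p(1)$, for every $k$;*

*(ii) $\widehat\sigma^2_{\rm est}-N\operatorname{Avar}(\widehat\theta_{\rm est})=o_p(1)$;*

*(iii) both $\{\operatorname{Avar}(\widehat\theta_{\rm est})\}^{-1/2}(\widehat\theta_{\rm est}-\theta_0)$ and $\sqrt N(\widehat\theta_{\rm est}-\theta_0)/\widehat\sigma_{\rm est}$ converge in distribution to $\mathcal N(0,1)$.*

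*Moreover, whenever $\lambda$ is bounded and $\sqrt N\,b_k\to0$ for some $k\ge1$,*

$$
\limsup\ \operatorname{Avar}(\widehat\theta_{\rm est})/\operatorname{Avar}(\widehat\theta_0)<1 .
$$

**Theorem 4.3** (Conservative estimator). *Let Assumption A.4 hold, let $\lambda$ be bounded away from zero, and let $\mathcal C\to\infty$. Then, for arbitrary shifts,*

$$
\sqrt N(\widehat\theta_{\rm cons}-\widehat\theta_0)=o_p(1),\qquad
\sqrt N(\widehat\theta_{\rm cons}-\theta_0)/\widehat\sigma_{\rm cons}\xrightarrow{d}\mathcal N(0,1).
$$

The upper restriction on the growth of $\mathcal C$ in [PDI] is not needed. The first conclusion explains why the estimator is robust: to first order, it is the target-only estimator.

## 5 EXAMPLES

The following examples account for the three places where our formulation departs from a literal reading of [PDI]. The proofs of the theorems do not use them.

**Example 1** (Oscillating learning rates). Let $\eta_t=t^{-\beta}$ for even $t\ge2$, and $\eta_t=t^{-\beta}/2$ for odd $t$. By Lemma B.2, $u_{t-1}-u_t=1-ha_t$ is bounded and $u_t=O(t^\beta)$. Hence $a_t=2a_{t-1}+O(t^{-\beta})$ for even $t$, uniformly in $T$. Since $(1-y)^2+(1-2y)^2\ge1/5$ for all $y$, pairing consecutive terms gives

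$$
\kappa=1-\frac{2u_0}{T}+\frac1T\sum_{t=1}^T(1-ha_t)^2\ge\frac{11}{10}-o(1).
$$

So $\eta_t\asymp t^{-\beta}$ alone does not give the variance $\sigma^2$.

**Example 2** (The penalty in scenario (c)). Our copy of [PDI] prints its consistency claims as $\mathcal O_p(1)$ and its condition on the penalty as $\lambda=\mathcal O(1)$. We read both as little-$o$. For $\lambda$, this reading is forced.

Take $K=1$, two sites with identical specifications, and $\lambda=1$. The standardized sum and difference of their errors converge to independent standard normal variables $G'$ and $G$. We have $w_1^*=1/2$, whereas continuous mapping gives

$$
\widehat w_1\xrightarrow{d}\frac1{2(1+G^2)},\qquad
\frac{\widehat\theta_{\rm est}-\theta_0}{\{\operatorname{Avar}(\widehat\theta_{\rm est})\}^{1/2}}\xrightarrow{d}G'-\frac{G^3}{1+G^2}.
$$

The last variable has variance greater than one. Thus (i) and (iii) can fail if $\lambda$ is merely bounded.

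**Example 3** (The square on the weights). The printed definition of $\widehat\sigma^2_{\rm est}$ in [PDI] has $\widehat w_k$ where (3.2) has $\widehat w_k^2$. For the two sites of Example 2 with $\lambda=0$, both weights tend to $1/2$. The unsquared expression then tends to twice the limit claimed in (ii). Theorem 4.3 holds with either definition.

## 6 CONCLUDING REMARK

The asymptotic theory of [PDI] follows from a mean-square bound for one iterate and a first-moment bound for one remainder. The argument concerns a fixed number of sites and inference at a prescribed sample size. It does not give the almost-sure approximations needed for the time-uniform inference of Cai et al. (2026).

## REFERENCES

[PDI] Privacy-aware data integration for enhanced quantile inference under heterogeneity. Numbering and comments refer to the anonymous manuscript. A paper of this title appeared at ICML 2026.

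K. Azuma. Weighted sums of certain dependent random variables. *Tôhoku Math. J.*, 19, 1967.

L. Cai, Q. Hu, J. Sun, and S. Wu. Time-uniform and asymptotic confidence sequence of quantile under local differential privacy. *NeurIPS*, 2025.

L. Cai, Q. Hu, and S. Wu. Asymptotic anytime-valid quantile inference under local differential privacy. arXiv:2609.21338, 2026.

L. Chen, G. Keilbar, and W. B. Wu. Recursive quantile estimation: non-asymptotic confidence bounds. *JMLR*, 24(91), 2023.

M. Costa and S. Gadat. Non asymptotic controls on a recursive superquantile approximation. *Electron. J. Statist.*, 15(2), 2021.

M. Csörgő and P. Révész. *Strong Approximations in Probability and Statistics*. Academic Press, 1981.

C. de Chaisemartin and X. D'Haultfœuille. Empirical MSE minimization to estimate a scalar parameter. arXiv:2006.14667, 2020.

S. Gadat and F. Panloup. Optimal non-asymptotic analysis of the Ruppert–Polyak averaging stochastic algorithm. *Stochastic Process. Appl.*, 156, 2023.

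P. Hall and C. C. Heyde. *Martingale Limit Theory and Its Application*. Academic Press, 1980.

N. L. Hjort and G. Claeskens. Frequentist model average estimators. *JASA*, 98, 2003.

F. Lavancier and P. Rochet. A general procedure to combine estimators. *Comput. Statist. Data Anal.*, 94, 2016.

X. Li, Q. Lei, and W. B. Wu. Directional bias in quantile SGD and score-inversion inference under dependence. arXiv:2611.28367, 2026.

Y. Liu, Q. Hu, L. Ding, and L. Kong. Online local differential private quantile inference via self-normalization. *ICML*, 2023.

B. T. Polyak and A. B. Juditsky. Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.*, 30, 1992.

H. Robbins and S. Monro. A stochastic approximation method. *Ann. Math. Statist.*, 22, 1951.

D. Ruppert. Efficient estimations from a slowly convergent Robbins–Monro process. Technical report, Cornell University, 1988.

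C. Xie, K. Jin, J. Liang, and Z. Zhang. Asymptotic time-uniform inference for parameters in averaged stochastic approximation. Preprint, 2024.

Y. Zhang, D. Huo, Y. Chen, and Q. Xie. A piecewise Lyapunov analysis of sub-quadratic SGD: applications to robust and quantile regression. arXiv:2504.08178, 2025.

W. Zhu, Z. Lou, Z. Wei, and W. B. Wu. High confidence level inference is almost free using parallel stochastic optimization. arXiv:2401.09346, 2024.

## A COMPLETE ASSUMPTIONS

**Assumption A.1** (Densities). *For every $k$, $f_k(\theta_k)>0$ and $f_k$ has a bounded derivative.*

The distributions may vary with $N$, as they must if the shifts do. In that case $1/f_k(\theta_k)$, $\sup|f_k'|$ and $|\widehat\theta_{k,0}-\theta_k|$ are understood to be bounded uniformly in $N$. A density satisfies $f^2\le\sup|f'|$, so the $f_k$ are uniformly bounded and $h_k\asymp1$.

**Assumption A.2** (Learning rate). *The deterministic sequence $\eta_{k,t}\ge0$ satisfies $\eta_{k,t}\asymp t^{-\beta}$, where $1/2<\beta<1$.*

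**Assumption A.3** (Chain count). *$M_k=o\big(N^{1-1/(2\beta)}\big)$.*

**Remark 1.** With $\gamma=(\beta-\frac12)\wedge(1-\beta)$, Assumption A.3 of [PDI] reads $M_k\lesssim N^{\gamma/(1+\gamma)}$. It implies ours, because $\gamma<2\beta-1$. Ours gives

$$
T_k\to\infty,\qquad M_kT_k/n_k\to1,\qquad M_kT_k^{1-2\beta}\asymp M_k^{2\beta}N^{1-2\beta}\to0. \tag{A.1}
$$

**Assumption A.4** (Site estimators). *Each site uses only its own data. For some deterministic $s_k\asymp1$, we have $\sqrt{n_k}(\widehat\theta_k-\theta_k)/s_k\xrightarrow{d}\mathcal N(0,1)$ and $\widehat\sigma_k^2-s_k^2=o_p(1)$.*

Assumption A.4 of [PDI] is the case $s_k=\sigma_k$.

## B TECHNICAL LEMMAS

**Notations.** Fix one site and one chain, continued indefinitely, and drop their indices. Positive constants $c,C$ may change from line to line. No constant depends on $t$, $T$ or $N$. Put

$$
x_t=\widehat\theta_t-\theta,\qquad g(x)=r\{F(\theta+x)-\tau\},\qquad \mathcal F_t=\sigma(\zeta_0,\dots,\zeta_{t-1}).
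$$

The function $g$ is nondecreasing and Lipschitz, and

$$
x_{t+1}=x_t-\eta_t(\zeta_t-q),\qquad
\mathbb P(\zeta_t=1\mid\mathcal F_t)=q+g(x_t),\qquad
|g(x)-hx|\le Cx^2. \tag{B.1}
$$

We use two textbook facts about martingale differences $D_i$.

- *Azuma's inequality* (Azuma, 1967). If $|D_i|\le c_i$ for constants $c_i$, then $\mathbb P(|\sum_iD_i|>y)\le2\exp\{-y^2/(2\sum_ic_i^2)\}$ for $y>0$.
- *Martingale central limit theorem* (Hall & Heyde, 1980, Corollary 3.1 and the remarks after it). In a triangular array, suppose that $\max_i|D_i|$ is bounded by a deterministic sequence tending to zero, and that the sum of the conditional variances tends to one in probability. Then $\sum_iD_i\xrightarrow{d}\mathcal N(0,1)$.

**Lemma B.1.** *Under Assumptions A.1–A.2, $\mathbb Ex_t^2\le Ct^{-\beta}$ for all $t\ge1$.*

*Proof.* Let $V(x)=\cosh x-1=\sinh x\,\tanh(x/2)$. By (B.1) and monotonicity, $g(x)$ has the sign of $x$ and $|g(x)|\ge c\min(|x|,1)\ge c|\tanh(x/2)|$. Hence

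$$
g(x)\sinh x\ge cV(x).
$$

For $|y|\le1$, the inequalities $e^{\pm y}\le1\pm y+y^2$ give

$$
V(x-y)\le V(x)-y\sinh x+y^2\{1+V(x)\}.
$$

Apply this with $x=x_t$ and $y=\eta_t(\zeta_t-q)$, noting that $|y|\le\eta_t$ and $\mathbb E(y\mid\mathcal F_t)=\eta_tg(x_t)$. For suitable constants $c_1,C_1,t_0$, the numbers $\nu_t=\mathbb EV(x_t)$ satisfy

$$
\nu_{t+1}\le(1-c\eta_t+\eta_t^2)\nu_t+\eta_t^2\le(1-2c_1t^{-\beta})\nu_t+C_1t^{-2\beta},\qquad t\ge t_0.
$$

Enlarge $t_0$ so that $\beta/t\le c_1t^{-\beta}\le1/2$ for $t\ge t_0$. The first $t_0$ iterates are bounded, so some $L\ge C_1/c_1$ satisfies $\nu_t\le Lt^{-\beta}$ for $1\le t\le t_0$. For $t\ge t_0$, this bound passes from $t$ to $t+1$:

$$
\nu_{t+1}\le Lt^{-\beta}(1-c_1t^{-\beta})\le Lt^{-\beta}(1-\beta/t)\le L(t+1)^{-\beta}.
$$

Finally, $x^2\le2V(x)$. $\square$

**Lemma B.2.** *Under Assumptions A.1–A.2, the quantities in (4.1) satisfy $|u_0|+\max_t|a_t|\le C$ and $1-o(1)\le\kappa\le C$ as $T\to\infty$. For a regular learning rate, $\kappa\to1$.*

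*Proof.* Choose $L$, and then $t_0$, so that for $t>t_0$,

$$
2/(Lt^\beta)\le h\eta_t\le1,\qquad Lt^\beta-1\le L(t-1)^\beta.
$$

For such $t$, the bound $0\le u_t\le Lt^\beta$ implies $0\le u_{t-1}\le1+Lt^\beta-2\le L(t-1)^\beta$. It holds at $t=T$, and hence down to $t_0$. The remaining $t_0$ steps keep $u_t$ bounded. This bounds $u_0$, the $a_t$ and $\kappa$.

Next, the terms $1-ha_t=u_{t-1}-u_t$ sum to $u_0$. Jensen's inequality therefore gives $\kappa\ge(1-u_0/T)^2$.

For a regular rate, put $e_t=\ell_t-hu_t$ and $\delta_t=1-\eta_t\ell_t\to0$. Then (4.1) gives

$$
1-ha_t=\delta_t+\eta_te_t,\qquad e_{t-1}=(1-h\eta_t)e_t-(\ell_t-\ell_{t-1})-h\delta_t.
$$

For $t>t_0$, the second identity implies

$$
h\eta_t|e_t|\le|e_t|-|e_{t-1}|+|\ell_t-\ell_{t-1}|+h|\delta_t|.
$$

The right sides sum to at most $o(T)$, since $e_T=\ell_T=o(T)$. By the first identity, $\sum_t|1-ha_t|=o(T)$. As the $a_t$ are bounded, $\kappa\to1$. $\square$

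## C PROOF OF THE MAIN THEORETICAL RESULTS

### C.1 PROOF OF THEOREM 4.1

Lemma B.2 gives $s\asymp1$ and the claim about regular rates.

**Decomposition.** By (B.1) and (4.1),

$$
x_t=u_{t-1}x_t-u_tx_{t+1}-a_t(\zeta_t-q-hx_t).
$$

Let $\xi_t=\zeta_t-q-g(x_t)$, a martingale difference with $|\xi_t|\le1$. Summing over $t$ and using $u_T=0$, we obtain

$$
\frac1{\sqrt T}\sum_{t=1}^Tx_t=
\underbrace{-\frac1{\sqrt T}\sum_{t=1}^Ta_t\xi_t}_{S}
+\underbrace{\frac1{\sqrt T}\Big[u_0x_1-\sum_{t=1}^Ta_t\{g(x_t)-hx_t\}\Big]}_{R}. \tag{C.1}
$$

The two lemmas and (B.1) give $\mathbb E|R|\le CT^{1/2-\beta}$. Let $(S_m,R_m)$ be the independent copies belonging to the $M$ chains. By (A.1),

$$
\rho:=\frac1{\sqrt M}\sum_{m=1}^M|R_m|\qquad\text{satisfies}\qquad \mathbb E\rho\le C\sqrt M\,T^{1/2-\beta}\to0. \tag{C.2}
$$

The map $p\mapsto p(1-p)$ is 1-Lipschitz on $[0,1]$. Hence the Bernoulli variance $\mathbb E(\xi_t^2\mid\mathcal F_t)$ differs from $q(1-q)$ by at most $|g(x_t)|\le C|x_t|$. Also $s^2=T^{-1}\sum_ta_t^2\,q(1-q)$. Therefore $Q=T^{-1}\sum_ta_t^2\,\mathbb E(\xi_t^2\mid\mathcal F_t)$ satisfies

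$$
\mathbb E|Q-s^2|\le\frac CT\sum_{t=1}^T\mathbb E|x_t|\le CT^{-\beta/2}\to0. \tag{C.3}
$$

**Normality.** List the increments of $S_1,\dots,S_M$ one chain after another. Then $\sum_mS_m/(s\sqrt M)$ is a sum of martingale differences bounded by $C/\sqrt{MT}$. Their conditional variances sum to $\sum_mQ_m/(Ms^2)$, which tends to one in $L^1$ by (C.3). The martingale central limit theorem shows that the sum is asymptotically standard normal. By (C.1),

$$
\Big|\sqrt{MT}\,(\widehat\theta-\theta)-\frac1{\sqrt M}\sum_mS_m\Big|\le\rho .
$$

The first claim now follows from (C.2) and $MT/n\to1$.

**Variance.** Let $\operatorname{sd}(z)=\{(M-1)^{-1}\sum_m(z_m-\bar z)^2\}^{1/2}$, which is a seminorm on $\mathbb R^M$. Write $\mathbf S=(S_m)$ and $\mathbf R=(R_m)$, so that $\widehat\sigma=\operatorname{sd}(\mathbf S+\mathbf R)$. Then

$$
|\widehat\sigma-\operatorname{sd}(\mathbf S)|\le\operatorname{sd}(\mathbf R)
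\le\frac{(\sum_mR_m^2)^{1/2}}{\sqrt{M-1}}
\le\frac{\sum_m|R_m|}{\sqrt{M-1}}\le\sqrt2\,\rho=o_p(1).
$$

The $S_m$ are i.i.d. with mean zero. By (C.3), $\mathbb ES^2=\mathbb EQ=s^2+o(1)$. Azuma's inequality gives $\mathbb ES^4\le C$. When $M\to\infty$, Chebyshev's inequality therefore yields

$$
\frac1M\sum_mS_m=o_p(1),\qquad \frac1M\sum_mS_m^2=s^2+o_p(1).
$$

Thus $\operatorname{sd}(\mathbf S)=s+o_p(1)$, and $\widehat\sigma^2-s^2=o_p(1)$. $\square$

### C.2 PROOF OF THEOREM 4.2

Rescale by setting

$$
v_k=\frac{Ns_k^2}{n_k},\quad \widehat v_k=\frac{N\widehat\sigma_k^2}{n_k},\quad
Y_k=\sqrt N(\widehat\theta_k-\theta_k),\quad B_k=\sqrt N\,b_k,\quad \widehat B_k=\sqrt N\,\widehat b_k.
$$

By Assumption A.4, $v_k\asymp1$, $\widehat v_k/v_k\to1$ in probability, and $\widehat B_k-B_k=Y_k-Y_0=O_p(1)$. We have $w_k^*\propto1/d_k$ and $\widehat w_k\propto1/\widehat d_k$, where

$$
d_k=v_k+\lambda B_k^2,\qquad \widehat d_k=\widehat v_k+\lambda\widehat B_k^2 .
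$$

For the target, both penalty terms are zero. For a near source, both are $o_p(1)$. For a far source, $\widehat B_k/B_k\to1$ in probability. In each case $\widehat d_k/d_k\to1$ in probability. Normalizing these finitely many positive terms gives

$$
\widehat w_k=w_k^*\{1+o_p(1)\},
$$

which proves (i) and (ii).

Next, $w_k^*B_k\to0$ for every $k$. This is immediate for the target and for near sources. For a far source, $w_k^*\le d_0/d_k$ gives $w_k^*|B_k|\le v_0/(\lambda|B_k|)\to0$. Consequently,

$$
\sqrt N(\widehat\theta_{\rm est}-\theta_0)=\sum_k\widehat w_k(Y_k+B_k)=\sum_kw_k^*Y_k+o_p(1).
$$

Let $W=N\operatorname{Avar}(\widehat\theta_{\rm est})=\sum_kw_k^{*2}v_k$. Since the weights sum to one, $W\asymp1$. The variables $Y_k/\sqrt{v_k}$ are independent and asymptotically standard normal. The sum $W^{-1/2}\sum_kw_k^*Y_k$ combines them with a deterministic unit vector of coefficients. Every subsequence has a further subsequence along which that vector converges, and there the limit is $\mathcal N(0,1)$. Together with (ii), this proves (iii).

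Finally, for any $k\ge1$,

$$
W\le\sum_jw_j^{*2}d_j=\Big(\sum_j\frac1{d_j}\Big)^{-1}\le v_0\,\frac{d_k}{v_0+d_k}.
$$

If $\lambda$ is bounded and $B_k\to0$, then $d_k$ is bounded, so $\limsup W/v_0<1$. $\square$

### C.3 PROOF OF THEOREM 4.3

Keep the notation of Section C.2. For $k\ge1$, put

$$
\widetilde B_k=\sqrt N\,\widetilde b_k=|\widehat B_k|+\mathcal C\sqrt{\widehat v_k+\widehat v_0},
$$

which tends to infinity in probability. Comparing the weight of site $k$ with that of the target gives

$$
\widetilde w_k\widetilde B_k\le\frac{\widehat v_0}{\lambda\widetilde B_k}=o_p(1).
$$

Hence $\widetilde w_k=o_p(1)$ for $k\ge1$, and so $\widehat\sigma^2_{\rm cons}=v_0+o_p(1)$. Moreover,

$$
\sqrt N\,|\widehat\theta_{\rm cons}-\widehat\theta_0|=\Big|\sum_{k\ge1}\widetilde w_k\widehat B_k\Big|\le\sum_{k\ge1}\widetilde w_k\widetilde B_k=o_p(1).
$$

Since $Y_0/\sqrt{v_0}\xrightarrow{d}\mathcal N(0,1)$, the theorem follows. $\square$
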